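# Knapsack Intersections with Strongly Sublinear Separators: A Counterexample to Dvořák's Fragility Conjecture, and No PTAS under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level $t$ of the knapsack intersection hierarchy strengthens a packing integer program by the integer hulls of all sets of $t$ rows, and it can be approximated efficiently when $t$ is fixed. We ask whether arbitrarily many rows can be handled when they have small separators. In general they cannot. We construct vertex-weighted graphs with strongly sublinear separators in which deleting a small constant fraction of the weight always leaves treewidth at least $\log^2 n$. This disproves Dvořák's conjecture that strongly sublinear separators imply fractional treewidth-fragility. From these graphs we build a class of packing programs, with coefficients written in binary, whose incidence graphs have strongly sublinear separators. On this class, a constant integrality gap larger than $1$ survives $\Omega(\log^{1/5}|\mathcal I|)$ levels of the knapsack intersection and Lasserre hierarchies, where $|\mathcal I|$ is the input size. Assuming the Exponential Time Hypothesis, the class has no PTAS.

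## 1 Introduction

A *packing integer program* (PIP) is a problem $\max\{c^Tx: Ax\le b,\ x\in\{0,1\}^n\}$ with $A,b,c\ge0$. Let $P$ be its linear relaxation and $P_I$ its integer hull. For a set $S$ of rows, let $K_I(S)$ be the convex hull of the 0-1 vectors satisfying those rows. Jozefiak, Shepherd and Weninger [14] introduced the *knapsack intersection hierarchy*
$$P^t:=\bigcap_{|S|=t}K_I(S).$$
It extends the single-row cuts that Crowder, Johnson and Padberg [3] used to solve large sparse programs. By a result of Pritchard [21], $P^t$ can be approximated within any factor $1+\epsilon$ in polynomial time when $t$ is fixed.

The authors of [14] suggest that restricting to structured families of rows could make larger $t$ tractable. We study structure that comes from sparsity. The *incidence graph* of a PIP has a vertex for each row and each column, and an edge for each nonzero entry of $A$. The classical condition that makes a sparse instance easy to approximate is that its graph has small separators [17].

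### 1.1 Separators and Fragility

A class of graphs has *strongly sublinear separators* if there are $C,\gamma>0$ with the following property. Every $n$-vertex subgraph of a member has a set of at most $Cn^{1-\gamma}$ vertices whose removal leaves components of size at most $2n/3$. We call such a class *separable*.

A class is *fractionally treewidth-fragile* if for every $\epsilon>0$ there is a $k$ with the following property. Every member $G$ has a random vertex set $X$ such that each vertex lies in $X$ with probability at most $\epsilon$, and $G-X$ always has treewidth at most $k$. For any vertex weights, one can then reach bounded treewidth by discarding an $\epsilon$ fraction of the weight. This is the property behind Baker's technique [2].

**Conjecture (Dvořák [6]).** Every separable class is fractionally treewidth-fragile.

Dvořák proved this for classes of bounded maximum degree, where the components of $G-X$ can even be given bounded size. It follows that the knapsack hierarchy converges on PIPs whose incidence graphs come from such a class. Indeed, given $x\in P^t$, discard the columns in or adjacent to $X$ and round each component separately. This shows that $(1-O(\epsilon))P^t\subseteq P_I$ for a level $t$ independent of $n$.

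So we can handle a few rows of arbitrary support, and we can handle many rows when the incidence graph is separable and has bounded degree. It is natural to expect a common generalization to all separable classes. We show that there is none, and that the conjecture is false.

**Theorem 1.** There are $\epsilon>0$ and an infinite separable class of vertex-weighted bipartite graphs with the following property. If $G$ is an $n$-vertex member and $X$ carries at most an $\epsilon$ fraction of its weight, then $G-X$ has treewidth at least $\log^2 n$. In particular, the class is not fractionally treewidth-fragile.

### 1.2 Hierarchies and Approximation on Separable Instances

Theorem 1 rules out one technique. The same graphs also give lower bounds for the optimization problems themselves. We write $|\mathcal I|$ for the encoding length of an instance $\mathcal I$, with numbers in binary.

**Theorem 2.** There are $\epsilon_0>0$ and a class of PIPs, with $O(1)$ nonzeros per column and with incidence graphs forming a separable class, such that:

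1. For infinitely many instances $\mathcal I$ and some $t=\Omega(\log^{1/5}|\mathcal I|)$, the intersection of $P^t$ with level $t$ of the Lasserre hierarchy has integrality gap at least $1+\epsilon_0$.
2. Assuming the Exponential Time Hypothesis (ETH), the class has no $(1+\epsilon_0)$-approximation running in time $|\mathcal I|^{O(\log^{0.1}|\mathcal I|)}$. In particular, it has no PTAS.

Part 2 also holds for weighted Max-2CSP on a separable class of constraint graphs, when the alphabet is part of the input.

The constants $\epsilon$, $\epsilon_0$ and $\gamma$ that we obtain are very small, and we do not optimize them.

### 1.3 Related Work

Lipton and Tarjan [17] first used separators to design approximation schemes. Har-Peled and Quanrud [12] showed that local search gives a PTAS for several unweighted problems on every separable class. Proper minor-closed classes are fractionally treewidth-fragile [4]. For general separable classes, Dvořák [7] proved a weaker form of the conjecture in which the treewidth may be polylogarithmic in $n$. Theorem 1 shows that such growth is necessary. We know of no earlier counterexample.

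Romero, Wrochna and Živný [22] showed that Sherali–Adams relaxations give a PTAS for Max-2CSP, with arbitrary alphabets, on every fractionally treewidth-fragile class. By Theorem 2, this does not extend to all separable classes unless ETH fails.

For packing programs, Karlin, Mathieu and Nguyen [15] proved that a constant Lasserre level has gap $1+\epsilon$ for one knapsack row. Mastrolilli [19] and Eisenbrand, Fiorini, Rohwedder and Wei [9] approximate Chvátal–Gomory closures. Goemans and Pan [11] use $P^1$ to approximate demand matching within a factor below $3$.

We borrow several standard ideas. Lemma 10 is an almost-orthogonality estimate in the style of Cotlar and Stein, and Lemma 12 adapts the proof of Doob's maximal inequality. Section 5 combines row and column consistency as in grid tiling [18], grouping into blocks as in birthday repetition [1], a pair of opposed knapsack rows that enforces an equality [16], and the transfer of Lasserre solutions through reductions [24].

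Section 2 gives a criterion for separability. Section 3 defines the graphs and shows that they meet it. We prove Theorem 1 in Section 4 and Theorem 2 in Section 5.

## 2 Preliminary Proofs

Fix a linear order on the vertices of a graph. A vertex $v'$ higher than $v$ is *$r$-reachable* from $v$ if some $v$–$v'$ path of length at most $r$ has all its interior vertices lower than $v$. The following criterion is well known in terms of strong colouring numbers (see [10]).

**Lemma 3.** Suppose that every graph in a class has an order in which at most $\phi(r)$ vertices are $r$-reachable from any vertex, for one fixed polynomial $\phi$. Then the class is separable.

*Proof.* Consider a minor whose branch sets have radius at most $r$. Take the branch set whose highest vertex $v$ is lowest. For each adjacent branch set, there is a path of length at most $4r+1$, inside the two sets, from $v$ to the highest vertex of the other set. The first vertex on it that is higher than $v$ belongs to the other set and is $(4r+1)$-reachable from $v$.

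So every such minor has minimum degree at most $\phi(4r+1)$, and the class has polynomial expansion. Classes of polynomial expansion are separable [8, 20]. ∎

## 3 The Instances

Fix an integer $L\ge4$ and the constants
$$q=2^{18},\qquad q_1=2^{L+1}q,\qquad Q=q_1^3,\qquad \Delta=q_1qQ^2 .$$
We define a graph $G_J$ for each $J\ge1$, and put $N=Q^J$.

Informally, $G_J$ is built over time. An edge is a labelling of a tree, and the labelling determines when the edge appears. The earlier edges join the vertices into clusters at $J$ scales. The edges that form the largest clusters at one moment are few, but a typical edge plays this role at some moment. So there is no single scale that is cheap to delete.

### 3.1 Configurations

Let $T$ be the rooted tree whose nodes are the sequences $((\sigma_1,a_1),\dots,(\sigma_j,a_j))$ with $0\le j\le J$, $\sigma_i\in[q]$ and $a_i\in\{0,\dots,L(J+1)\}$. A node counts as its own ancestor and descendant.

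Order siblings by increasing $\sigma$, breaking ties by *decreasing* $a$. If neither of two nodes is an ancestor of the other, then one is *before* the other in the resulting lexicographic order. We think of the leaves as times.

If a node $w$ ends in $(\sigma,a)$, its *feeder* $w^+$ is the sibling ending in $(\sigma,a+1)$, if this exists. It is the sibling immediately before $w$.

A *symbol* is a tuple $(a,\sigma,\sigma',\rho,\beta)$ with $a\in\{0,\dots,L(J+1)\}$, $\sigma,\sigma'\in[q]$ and $\rho,\beta\in[Q]$. We call $\rho$ its red entry and $\beta$ its blue entry. A *configuration* $\xi$ assigns a symbol to every node of $T$. In a random configuration all entries are independent, each $a$-entry has probability proportional to $2^{-a}$, and all other entries are uniform.

A configuration *visits* a root-to-leaf path $w_0,\dots,w_J$, defined as follows. Write $y_j=\xi(w_j)$, and call the $a$-, $\sigma$- and $\sigma'$-entries of this symbol
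$$a_{j+1},\qquad \sigma_{2j+1},\qquad\sigma_{2j+2}.$$
Then $w_{j+1}$ is the child of $w_j$ ending in $(\sigma_{j+1},a_{j+1})$. The step from $w_j$ is therefore determined by $y_j$ and $y_{\lfloor j/2\rfloor}$. We call $(y_0,\dots,y_J)$ the *trace* of $\xi$, and $w_J$ its *time*.

Whether $\xi$ visits $w$ depends only on the symbols at the proper ancestors of $w$. Let $\pi(w)$ be the probability that it does. Then $\pi(w)=2\pi(w^+)$.

A node or trace is *admissible* if its $a$-entries satisfy $a_1+\dots+a_i\le Li$ for all $i$. Since $\binom{Lj+j}{j}\le2^{(L+1)j}$, there are at most $q_1^j$ admissible nodes of depth $j$. Likewise, admissible traces have at most $\Delta^j$ different prefixes with $j$ symbols. Since $\mathbb E(3/2)^a\le2$, Markov's inequality gives
$$\Pr[\text{the trace is not admissible}]\le\sum_{i\ge1}\big(2(2/3)^L\big)^i\le4(2/3)^L.\tag{1}$$

### 3.2 The Graph

For a leaf $\tau$, let $\operatorname{Mem}(\tau)$ be the set of nodes after $\tau$, except those whose feeder is an ancestor of $\tau$. The bipartite graph $G_J$ has vertices called *points* and *hubs*.

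- The *point* of a configuration is its restriction to the admissible non-root nodes.
- The *hub* of a configuration with admissible trace and time $\tau$ is the pair consisting of its trace and its restriction to the admissible nodes of $\operatorname{Mem}(\tau)$. This hub has time $\tau$.
- The *edge* of a configuration with admissible trace is its restriction to the admissible nodes. It joins the point of the configuration to its hub.

The weight of an edge is its probability, so the total edge weight is at most $1$. The weight of a vertex is the total weight of its edges. An edge at a given point is determined by its root symbol, so points have degree at most $\Delta$.

For an admissible leaf $\tau$, the *red colour at $\tau$* of a point is its sequence of red entries at the $J$ non-root ancestors of $\tau$. We regard this as an element of $[N]$. Blue colours are defined in the same way.

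**Observation 4.**

(a) Two edges at a common point differ only at the root. Two edges at a common hub of time $\tau$ agree on the ancestors of $\tau$ and on $\operatorname{Mem}(\tau)$.

(b) If $\tau$ is before $\tau'$, then $\operatorname{Mem}(\tau')\subseteq\operatorname{Mem}(\tau)$.

(c) If $\tau$ is before $\tau'$ and their deepest common ancestor has depth $d$, then the ancestors of $\tau'$ of depth at least $d+2$ lie in $\operatorname{Mem}(\tau)$.

(d) The neighbours of a hub with time before an admissible leaf $\tau'$ have at most $Q$ red colours and at most $Q$ blue colours at $\tau'$.

*Proof.* Part (a) restates the definitions. For (b), let $w$ be after $\tau'$. If $w^+$ is an ancestor of $\tau$, then it is also an ancestor of $\tau'$, because $w^+$ is immediately before $w$. The nodes in (c) are after $\tau$, and their parents are not ancestors of $\tau$. By (a) and (c), the edges at the hub in (d) agree on all but one ancestor of $\tau'$. ∎

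### 3.3 The Graphs Are Separable

The reason for separability is that changing a deep symbol takes a long path.

**Lemma 5.** Let $w$ be a node of depth $j$. Suppose that the first and last edges of a path in $G_J$ both visit $w$ but have different symbols at $w$. Suppose also that no interior hub has time after $w$. Then the path has at least $2^j$ interior vertices.

*Proof.* For $j=0$ it suffices that the two edges are different. Let $j\ge1$, let $v$ be the parent of $w$, and let $w$ end in $(\sigma,a)$.

Some two consecutive edges differ at $w$. By Observation 4(a), they meet at a hub whose time $\tau$ is not a descendant of $w$, and $w\notin\operatorname{Mem}(\tau)$. Since $\tau$ is before $w$, it must be a descendant of $w^+$.

These two edges therefore have $a$-entry $a+1$ at $v$, while the first and last edges have $a$-entry $a$ at $v$. Split the path at this hub and apply induction to both parts with the node $v$. ∎

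**Lemma 6.** Put all points lowest and order the hubs by time, breaking ties arbitrarily. Then at most $\phi(r):=\Delta^3r^{2\log_2\Delta}$ vertices are $r$-reachable from any vertex. Hence the class $\{G_J:J\ge1\}$ is separable.

*Proof.* From a point, only its neighbours are reachable. So consider a path witnessing that a hub $h'$ is $r$-reachable from a hub $h$. Let their times be $\tau',\tau$ and their traces be $y',y$. Let $d$ be the depth of the deepest common ancestor of $\tau$ and $\tau'$, and put $\ell=\lceil\log_2r\rceil$.

The path has fewer than $2^\ell$ interior vertices, so Lemma 5 gives $y'_j=y_j$ for $\ell\le j\le d$. If $2\ell\le d<J$, then $y'_d=y_d$ and $y'_{\lfloor d/2\rfloor}=y_{\lfloor d/2\rfloor}$. Both traces would then take the same step from depth $d$, contradicting the choice of $d$. Hence $d=J$ or $d<2\ell$.

We claim that $h'$ is determined by $h$ and the prefix $y'_0,\dots,y'_{\min(2\ell,J)}$. By Observation 4(a,b), all edges of the path agree on $\operatorname{Mem}(\tau)$, and $h$ records these symbols. Since $\operatorname{Mem}(\tau')\subseteq\operatorname{Mem}(\tau)$, it remains to recover the rest of $y'$ when $2\ell<J$.

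The prefix tells us whether $d<2\ell$. If not, then $d=J$ and the remaining symbols are those of $y$. If so, then by Observation 4(c) the remaining symbols lie at nodes of $\operatorname{Mem}(\tau)$, and we read them off one after another. This proves the claim.

There are at most $\Delta^{2\ell+1}\le\phi(r)$ prefixes. Now apply Lemma 3. ∎

## 4 Treewidth Lower Bound

We show that after any light deletion, the edges present at some moment contain a structure resembling the rows and columns of an $N\times N$ grid.

**Proposition 7.** Let $0<\delta\le1/2$ and $\epsilon=10^{-6}\delta$, and choose $L$ with $4(2/3)^L\le\epsilon$. Let $D_0$ be a set of edges of $G_J$ of weight at most $\epsilon$. Then there are an admissible leaf $\tau$ and subgraphs $R_1,\dots,R_N,B_1,\dots,B_N$ of $G_J-D_0$ such that:

1. Each subgraph is empty, or is connected and contains a point. All its hubs have time before $\tau$.
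2. The points of $R_i$ have red colour $i$ at $\tau$, and the points of $B_k$ have blue colour $k$ at $\tau$.
3. For at least $(1-\delta)N^2$ pairs $(i,k)$, the subgraphs $R_i$ and $B_k$ share a point that has an edge outside $D_0$.

*Proof of Theorem 1.* Take $\delta=1/2$. The total vertex weight is at most $2$. So if $X$ carries at most an $\epsilon/2$ fraction of it, Proposition 7 applies to the set $D_0$ of edges meeting $X$. The graph $G_J-D_0$ is $G_J-X$ together with isolated vertices.

Take a rooted tree decomposition of $G_J-D_0$. The bags meeting any one nonempty $R_i$ or $B_k$ form a subtree. If $R_i$ and $B_k$ intersect, then the top bag of one of their subtrees belongs to the other. There are at least $N^2/2$ intersecting pairs and $2N$ subgraphs. Hence some bag meets at least $N/4$ of the $R_i$ or at least $N/4$ of the $B_k$.

By Observation 4(d), a vertex lies in at most $Q$ subgraphs of each kind. So the treewidth is at least $N/(4Q)-1$.

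There are $O(J)$ symbols and at most $2q_1^J=2N^{1/3}$ admissible nodes. Thus $\log|V(G_J)|=O(N^{1/3}\log J)$, and the treewidth exceeds $\log^2|V(G_J)|$ for all large $J$. Separability is Lemma 6. ∎

The rest of this section proves Proposition 7. At each scale, deleted edges cut off some clusters, and these losses may cause more losses at later scales. We need to bound the total loss independently of $J$.

In Sections 4.1 and 4.2, *either all red entries or all blue entries are fixed to arbitrary values*, and we consider only configurations with those entries. Symbols at different nodes are still independent, and $\pi$ is unchanged.

### 4.1 Different Scales Are Almost Orthogonal

Let $F(w)$ consist of the ancestors of $w$ and the nodes before $w^+$. If $w$ has no feeder, use the nodes before $w$ instead. If $v$ is the parent of $w$, then $F(v)\subseteq F(w)$. The nodes outside $F(v)$ are the nodes after $v$ together with the set
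$$Z(v):=\{\text{proper descendants of }v\}\cup\{\text{descendants of }v^+\}.$$

For $1\le j\le J$, a *depth-$j$ function* $f$ is a family of functions $f_w(\xi)$, one for each node $w$ of depth $j$. We require that $f_w$ ignores the symbols in $F(v)$, where $v$ is the parent of $w$. We identify $f$ with the random variable that equals $f_w(\xi)$ when $\xi$ visits $w$. Since visiting $w$ is determined by the symbols in $F(v)$,
$$\mathbb Ef=\sum_w\pi(w)\,\mathbb Ef_w.\tag{2}$$

Any random variable $f$ gives two depth-$j$ functions:

- $(E_jf)_w(\xi)$ is the mean of $f$ over the configurations that visit $w$ and agree with $\xi$ outside $F(v)$.
- $(\bar E_jf)_w(\xi)$ is the mean of $f$ over the configurations that visit $w$ and agree with $\xi$ on the nodes after $v$.

Both operators are conditional expectations, and the second conditions on less. So $\Pi_j:=E_j-\bar E_j$ is an orthogonal projection for the inner product $\langle f,g\rangle=\mathbb E[fg]$. Let $U_j$ be its range. If $\psi\in U_j$, then $\psi_w$ has mean zero over the symbols in $Z(v)$, whatever the other symbols are.

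The next lemma is the reason that the $\sigma$-entries are read with a delay.

**Lemma 8.** Let $1\le i<k\le2i$, and let $\psi$ be a sum of functions from the spaces $U_j$ with $j>k$. Then $\|E_i\psi\|\le q^{-(k-i)/2}\|\psi\|$.

*Proof.* A *bunch* is a maximal set of siblings of depth $k$ with the same last $\sigma$. Its *territory* is the set of descendants of its members. Territories are disjoint and linearly ordered. For a bunch $C$, let $1_C$ indicate that $\xi$ visits a member of $C$, and put $\psi^C=\psi1_C$.

The function $\psi^C$ is a sum of terms $1[\xi\text{ visits }w]\,\psi'_w(\xi)$, where $\psi'\in U_j$ and the parent $v$ of $w$ lies in the territory of $C$. This territory contains $Z(v)$. Each term ignores all earlier territories and has mean zero over $Z(v)$. So $\psi^C$ ignores all earlier territories and has mean zero over its own.

Let $u$ be the depth-$i$ ancestor of $C$. The function $E_i\psi^C$ vanishes unless $\xi$ visits $u$. When $\xi$ does visit $u$, it is $\pi(u)^{-1}$ times the average of $\psi^C$ over a set of symbols that contains no descendant of $u$. Hence it also ignores the earlier territories below $u$ and has mean zero over its own. It follows that the functions $E_i\psi^C$ are pairwise orthogonal.

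Since $k\le2i$, the values $\sigma_{i+1},\dots,\sigma_k$ are entries of $y_0,\dots,y_{i-1}$. Under the conditioning that defines $E_i$, they are independent and uniform. Visiting $C$ prescribes all of them, so $E_i1_C\le q^{-(k-i)}$. By Cauchy–Schwarz,
$$\|E_i\psi\|^2=\sum_C\|E_i\psi^C\|^2\le q^{-(k-i)}\sum_C\|\psi^C\|^2=q^{-(k-i)}\|\psi\|^2.\qquad∎$$

For a sequence $\varphi=(\varphi_i)$ of random variables, write $|\varphi|^2=\sum_i\|\varphi_i\|^2$. Put $\theta=\sum_{d\ge1}q^{-d/2}=1/511$.

**Lemma 9.** If $\psi_j\in U_j$ for all $j$, and each $\varphi_i$ is a depth-$i$ function, then
$$\Big\|\sum_j\psi_j\Big\|\le2|\psi|\qquad\text{and}\qquad\Big|\sum_i\sum_{j\ge i+2}\langle\varphi_i,\psi_j\rangle\Big|\le3\theta\,|\varphi||\psi|.$$

*Proof.* Let $\Lambda$ be the least constant such that $\|\sum_j\psi_j\|\le\Lambda|\psi|$ always holds. It is finite because $J$ is finite. Note that $\langle\varphi_i,\psi_j\rangle=\langle\varphi_i,E_i\psi_j\rangle$.

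For $i+2\le j\le2i+1$, Lemma 8 with $k=j-1$ gives
$$|\langle\varphi_i,\psi_j\rangle|\le q^{-(j-1-i)/2}\|\varphi_i\|\|\psi_j\|.$$
By Cauchy–Schwarz for each value of $j-i$, these terms sum to at most $\theta|\varphi||\psi|$.

For the other terms, Lemma 8 with $k=2i$ gives
$$\Big|\Big\langle\varphi_i,\sum_{j\ge2i+2}\psi_j\Big\rangle\Big|\le q^{-i/2}\|\varphi_i\|\,\Lambda|\psi|.$$
So the double sum has absolute value at most $\theta(1+\Lambda)|\varphi||\psi|$.

Now expand $\|\sum_j\psi_j\|^2$. The terms whose indices differ by at most $1$ contribute at most $3|\psi|^2$. Taking $\varphi=\psi$ for the rest gives $\Lambda^2\le3+2\theta(1+\Lambda)$. Hence $\Lambda\le2$. ∎

**Lemma 10.** Let $f$ be any random variable, let each $\varphi_i$ be a depth-$i$ function, and put $f_j=f+\sum_{i\le j-2}\varphi_i$. Then
$$\sum_j\|\Pi_jf_j\|^2\le8\|f\|^2+18\theta^2|\varphi|^2.$$

*Proof.* Let $\psi_j=\Pi_jf_j$. By Lemma 9, $|\psi|^2=\sum_j\langle f_j,\psi_j\rangle\le(2\|f\|+3\theta|\varphi|)\,|\psi|$. Hence $|\psi|\le2\|f\|+3\theta|\varphi|$, and squaring gives the claim. ∎

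### 4.2 Most Points Stay Connected

Let $D$ be a set of configurations that contains all those with inadmissible trace. We now flag the places where $D$ may prevent clusters from merging.

For a depth-$j$ function $f$, define a depth-$j$ function $[f]$ as follows. Set $[f]_w(\xi)=1$ if $w$ has a feeder and $f_{w^+}(\xi)\ge1/6$, and set it to $0$ otherwise. By (2) and $\pi(w)=2\pi(w^+)$,
$$\mathbb E\,[f]\le2\Pr(f\ge1/6).\tag{3}$$
Starting from $g_0=0$, define for $j=1,\dots,J$
$$f_j=1_D+\sum_{i=1}^{j-2}(g_i+e_{i+1}),\qquad g_j=[\Pi_jf_j],\qquad s_j=[\bar E_jf_j],\qquad e_j=[E_jg_{j-1}].$$
We call $g_j,s_j,e_j$ the *flags*. Note that $e_1=0$.

A configuration $\xi$ is *$w$-clean* if $(g_i)_u(\xi)=(s_i)_u(\xi)=(e_i)_u(\xi)=0$ for every non-root ancestor $u$ of $w$, where $i$ is the depth of $u$. We do not require $\xi$ to visit $w$.

**Lemma 11.** Let $w$ be admissible, and let $\xi,\xi'$ be $w$-clean configurations that agree outside $F(w)$. Then their points are joined by a walk whose edges come from configurations outside $D$ with times before $w$.

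*Proof.* We use induction on the depth $j$ of $w$. If $w$ is the root, the two points are equal. Otherwise let $v$ be its parent. The feeder $w^+$ exists because $w$ is admissible.

Choose random symbols on $F(v)$, conditioned on visiting $w^+$. Complete them by $\xi$ to get $\zeta$, and by $\xi'$ to get $\zeta'$. The expected value at $\zeta$ of
$$1_D+\sum_{i<j}(g_i+e_i)=f_j+g_{j-1}$$
is $(\Pi_jf_j+\bar E_jf_j+E_jg_{j-1})_{w^+}(\xi)$. This is less than $1/2$, because the three flags of $\xi$ at $w$ vanish.

The $s$-flags at ancestors of $v$ depend only on nodes after $v$. They vanish at $\xi$, so they vanish at $\zeta$. Thus, with probability greater than $1/2$, the configuration $\zeta$ is $v$-clean and outside $D$. The same is true of $\zeta'$. Fix an outcome in which both statements hold.

By induction, the point of $\xi$ is joined to that of $\zeta$, and the point of $\xi'$ to that of $\zeta'$. The configurations $\zeta$ and $\zeta'$ visit $w^+$, and they differ only at $w$ and at nodes before $w^+$. So they have the same trace and the same hub, whose time is before $w$. Their two edges complete the walk. ∎

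**Lemma 12.** Let $\tau$ be a random leaf with distribution $\pi$, and let $\xi$ be an independent random configuration. Then $\Pr(\xi\text{ is not }\tau\text{-clean})\le2\cdot10^5\Pr(D)$.

*Proof.* We first show that the random variable $e_{i+1}$ is a depth-$i$ function for $i\ge1$. Let $v$ have depth $i$, and let $w$ be its child ending in $(\sigma,a)$. Given that $v$ is visited, the value $\sigma=\sigma_{i+1}$ is read from a proper ancestor of $v$, and $(g_i)_v$ ignores these ancestors. So $(E_{i+1}g_i)_w$ does not depend on $\sigma$. Hence $e_{i+1}$ is determined by the visited node $v$, the $a$-entry at $v$, and the symbols outside $F(v)$. This makes it a depth-$i$ function.

*The flags $g$ and $e$.* Put $\Gamma=\sum_j\mathbb Eg_j$ and $\varphi_i=g_i+e_{i+1}$. By (3) and Markov's inequality, $\mathbb Ee_{i+1}\le12\,\mathbb Eg_i$. So $\|\varphi_i\|^2\le26\,\mathbb Eg_i$. By (3), Chebyshev's inequality and Lemma 10,
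$$\Gamma\le72\sum_j\|\Pi_jf_j\|^2\le576\Pr(D)+33696\,\theta^2\,\Gamma .$$
Since $33696\,\theta^2<0.13$, we get $\Gamma\le700\Pr(D)$. Therefore $f^*:=1_D+\sum_j(g_j+e_j)$ satisfies $\mathbb Ef^*\le9101\Pr(D)$.

*The flags $s$.* An *atom* of depth $j$ is an event that prescribes the visited node $w$ of depth $j$ and the symbols after its parent. The atoms of depth $j$ refine those of depth $j-1$. The *feeder* of an atom prescribes $w^+$ and the same symbols, so it has half the probability.

Call an atom *high* if the mean of $f^*$ on it is at least $1/6$. Call it *top* if it is high and lies in no high atom of smaller depth. The top atoms are disjoint, so their total probability is at most $6\,\mathbb Ef^*$.

Suppose $s_j(\xi)=1$. Since $f_j\le f^*$, the depth-$j$ atom of $\xi$ has a high feeder. Either this feeder is top, or it lies in a top atom of smaller depth, which then also contains $\xi$. Over all $j$, the first case has probability at most $12\,\mathbb Ef^*$ and the second at most $6\,\mathbb Ef^*$. Hence $\mathbb E\max_js_j\le18\,\mathbb Ef^*$.

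Finally, apply (2) to each $g_j$, each $e_j$, and the depth-$J$ function $\max_js_j$. This shows that their expectations are unchanged if we evaluate them along the independent leaf $\tau$. The required probability is thus at most $19\,\mathbb Ef^*\le2\cdot10^5\Pr(D)$. ∎

### 4.3 Finding the Grid

*Proof of Proposition 7.* Let $D$ consist of the configurations whose trace is inadmissible or whose edge lies in $D_0$. By (1), $\Pr(D)\le2\epsilon$.

Given $\tau$, call $\xi$ *red-clean* if it is $\tau$-clean when the red entries are fixed to those of $\xi$. Define *blue-clean* similarly. Call $\xi$ *good* if it is red-clean, blue-clean and outside $D$.

Average Lemma 12 over the fixed entries. The probability that $\tau$ is inadmissible or $\xi$ is not good is then at most
$$\epsilon+2\cdot(2\cdot10^5)\cdot2\epsilon+2\epsilon\le\delta .$$
So we can fix an admissible $\tau$ and the symbols outside $F(\tau)$ such that $\xi$ is good with probability at least $1-\delta$. The remaining randomness has three independent parts: the red entries $\boldsymbol\rho$ on $F(\tau)$, the blue entries $\boldsymbol\beta$ on $F(\tau)$, and the other entries on $F(\tau)$.

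For each $i\in[N]$, choose $\boldsymbol\rho_i$ uniformly among the values that give red colour $i$ at $\tau$. Independently, choose $\boldsymbol\beta_k$ for each blue colour $k$. For a uniform pair $(i,k)$, the pair $(\boldsymbol\rho_i,\boldsymbol\beta_k)$ is uniform. So for some outcome, at least $(1-\delta)N^2$ pairs $(\boldsymbol\rho_i,\boldsymbol\beta_k)$ extend to a good configuration.

Let $R_i$ consist of the points of all red-clean configurations that extend $\boldsymbol\rho_i$ and the fixed symbols, together with the walks between them given by Lemma 11. All configurations on these walks have the same red entries, so every point of $R_i$ has red colour $i$. Define $B_k$ similarly. The point of a good configuration extending $(\boldsymbol\rho_i,\boldsymbol\beta_k)$ lies in both subgraphs, and its edge is outside $D_0$. ∎

## 5 Integrality Gap and Approximation Lower Bounds

In this section we prove Theorem 2. A *formula* is a 3-CNF formula with $n$ clauses in which each variable occurs at least once and at most $\sqrt n$ times. It is *$\eta$-far* if every assignment violates at least $\eta n$ clauses. We use two known results, which hold for some constants $\eta,\alpha\in(0,1)$.

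**Fact A** (sparsification [13] and Dinur's quasilinear PCP [5]). Under ETH, no algorithm running in time $2^{O(n^{0.99})}$ distinguishes satisfiable formulas from $\eta$-far formulas.

**Fact B** (Schoenebeck [23]). For infinitely many $n$ there are an $\eta$-far formula and a linear functional $\tilde{\mathbb E}$ on real functions of its assignments with the following properties. We have $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le\alpha n$. For each clause, $\tilde{\mathbb E}$ vanishes on the indicator that the clause is violated.

Fix $\delta=\eta/6$, and take $\epsilon$ and $L$ as in Proposition 7. Put $\epsilon_0=\epsilon/(1+\Delta)$.

### 5.1 Constraint Satisfaction Instances

Given a formula $\Phi$ with $n$ large, take the largest $J$ with $N=Q^J\le n^{1/4}$. Greedily split the variables into blocks $V_1,\dots,V_N$, each having at most $3n/N+\sqrt n\le4n/N$ occurrences.

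The *type* of a clause is the set of blocks it meets. List the clauses by type and deal them cyclically into groups $\Phi_1,\dots,\Phi_N$. At most $N^2$ types contain a given block. So for all $i,k$,
$$\#\{\text{clauses of }\Phi_i\text{ that meet }V_k\}\le4n/N^2+N^2\le5n/N^2.\tag{4}$$

A *value* for red colour $i$ is an assignment to the variables of $\Phi_i$. A value for blue colour $k$ is an assignment to $V_k$. A red value and a blue value are *compatible* if the red one satisfies $\Phi_i$ and the two agree on their common variables.

We define a 2CSP on $G_J$, using the edge weights of $G_J$.

- A label of a point gives, for each admissible leaf $\tau$, compatible values for its two colours at $\tau$.
- A label of a hub gives, for each admissible leaf $\tau$ after its time, a value for each red and each blue colour that its neighbours have at $\tau$.
- An edge is satisfied if the labels of its ends agree on every leaf and colour that both mention.

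A vertex may also be left blank, which violates all its edges. If $\Phi$ is satisfiable, then a satisfying assignment induces labels that satisfy every edge.

**Lemma 13.** If $\Phi$ is $\eta$-far, then every labelling violates edges of total weight more than $\epsilon$.

*Proof.* Suppose not, and apply Proposition 7 to the set $D_0$ of violated edges. By its first two properties, all non-blank points of $R_i$ give red colour $i$ the same value at $\tau$. The same holds for $B_k$ and blue colour $k$. Choose any missing values arbitrarily.

By the third property, the values of all but $\delta N^2$ pairs $(i,k)$ are compatible. The blue values together form an assignment. If it violates a clause of $\Phi_i$, then that clause meets a block $V_k$ for which $(i,k)$ is incompatible. By (4), at most $5\delta n<\eta n$ clauses are violated, a contradiction. ∎

There are at most $q_1^J=N^{1/3}$ admissible leaves. By Observation 4(d), a label therefore consists of $O(N^{1/3})$ values of $O(n/N)$ bits each. This is $O(n^{5/6})$ bits in all. Hence the instance has size $2^{O(n^{5/6})}$, and it can be built within the same time bound.

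### 5.2 Packing Instances

Number the non-blank labels of each hub by integers in $[M]$, where $M=2^{O(n^{5/6})}$. Let $d$ be one more than the largest degree of a hub. Let $\omega_p$ be the weight of point $p$, and for a hub $h$ put $\omega_h=\sum_{p\sim h}\omega_p$. The total $W=\sum_p\omega_p+\sum_h\omega_h$ is at most $1+\Delta$.

Every row and column of our PIP is *owned* by a vertex of $G_J$.

- A hub $h$ owns a column $x_{h,\lambda}$ of profit $\omega_h$ for each of its non-blank labels $\lambda$.
- A point $p$ owns a column $x_{p,\boldsymbol\lambda}$ of profit $\omega_p$ for each tuple $\boldsymbol\lambda=(\lambda_h)_{h\sim p}$ of hub labels that all agree with some one label of $p$.
- Every vertex owns a row saying that at most one of its columns is chosen.
- Every hub $h$ owns two further rows, one with $\nu(\lambda)=\lambda$ and one with $\nu(\lambda)=M+1-\lambda$:

$$\sum_\lambda\big(d^{M+1}-(d-1)d^{\nu(\lambda)}\big)x_{h,\lambda}+\sum_{p\sim h}\sum_{\boldsymbol\lambda}d^{\nu(\lambda_h)}x_{p,\boldsymbol\lambda}\le d^{M+1}.\tag{5}$$

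All coefficients are nonnegative, each column has at most $2\Delta+1$ nonzeros, and $|\mathcal I|=2^{O(n^{5/6})}$.

**Lemma 14.** The incidence graphs of these PIPs form a separable class. The optimum is $W$ if $\Phi$ is satisfiable, and less than $W-\epsilon$ if $\Phi$ is $\eta$-far.

*Proof.* Put the columns lowest, then the rows of points, and then the rows of hubs in the order of Lemma 6. At most $2\Delta+1$ vertices are reachable from a column or from the row of a point.

Consider a path witnessing $r$-reachability from a row of a hub $h$. A hub's columns are adjacent only to its own rows, so no interior vertex has an owner higher than $h$. Replacing each vertex by its owner shows that the path ends at a row of $h$ or of a hub that is $r$-reachable from $h$. There are at most $3(\phi(r)+1)$ such rows, so Lemma 3 applies.

Choosing $x_{h,\lambda}$ leaves capacity $(d-1)d^{\nu(\lambda)}$ in (5). This is enough for one column with $\lambda_h=\lambda$ from every neighbour. It is too little for any column with $\nu(\lambda_h)>\nu(\lambda)$. The two rows together therefore force $\lambda_h=\lambda$. In particular, a satisfying assignment gives a solution of profit $W$.

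Now suppose that a solution has profit at least $W-\epsilon$. Call a point *bad* if it or one of its neighbours has no chosen column. The bad points have total weight at most $\epsilon$. The chosen columns define labels that satisfy every edge at the other points. By Lemma 13, $\Phi$ is not $\eta$-far. ∎

*Proof of Theorem 2, part 2.* By Lemmas 13 and 14, a $(1+\epsilon_0)$-approximation for either the 2CSP or the PIP distinguishes the two cases of Fact A. The stated running time is $2^{O(\log^{1.1}|\mathcal I|)}=2^{O(n^{11/12})}$, which is impossible under ETH. ∎

*Proof of Theorem 2, part 1.* Take $\Phi$ and $\tilde{\mathbb E}$ from Fact B. An assignment $z$ induces a label $\lambda_h(z)$ at every hub. Let $b_p(z)$ indicate that $z$ violates a clause in some group $\Phi_i$ mentioned by the labels of $p$.

Let $X(z)$ be the 0-1 vector that chooses the induced column of every hub and of every point with $b_p(z)=0$. Its profit is $W-\sum_p\omega_pb_p(z)$. The coordinates of $X$ owned by a point and by its neighbours depend, all together, on at most $\kappa=O(n^{5/6})$ variables. Put
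$$t=\lfloor\alpha n/\kappa\rfloor-2=\Omega(n^{1/6})=\Omega(\log^{1/5}|\mathcal I|),\qquad x^*=\tilde{\mathbb E}X.$$

A nonnegative function of at most $\alpha n$ variables is the square of a function of degree at most $\alpha n$. So $\tilde{\mathbb E}$ acts as a true expectation on any $\alpha n$ variables. In particular $\tilde{\mathbb E}b_p=0$, and $x^*$ has profit $W$. By Lemma 14, it remains to show that $x^*$ lies in both relaxations.

*The Lasserre hierarchy.* We use the functional $f\mapsto\tilde{\mathbb E}f(X)$. We must check that $\tilde{\mathbb E}[s(X)f(X)^2]\ge0$ whenever $\deg f\le t$ and $s$ is $1$ or the slack of a constraint. For (5), the slack at $X(z)$ is
$$d^{\nu(\lambda_h(z))}\Big(d-1-\deg h+\sum_{p\sim h}b_p(z)\Big).$$
This is a sum of nonnegative functions of at most $\kappa$ variables each, and so are the slacks of the other rows and of the variable bounds. Hence $s(X)f(X)^2$ is a sum of squares of functions of degree at most $(t+1)\kappa\le\alpha n$, as required.

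*The knapsack hierarchy.* Let $S$ be a set of $t$ rows. The columns of their owners are determined by at most $t\kappa$ variables. Conditioning $\tilde{\mathbb E}$ on these variables writes $x^*$ as a convex combination of nonnegative vectors $x'$.

In each $x'$, the columns of any vertex sum to at most $1$. Also, every hub owning a row of $S$ has one column equal to $1$, and all point columns that disagree with its label equal $0$. Choose at most one column for each vertex, independently, with marginals $x'$. Every outcome satisfies the rows in $S$. Thus $x'\in K_I(S)$, and so $x^*\in P^t$. ∎

## 6 Conclusion

Strongly sublinear separators alone do not let us reduce a weighted graph to bounded treewidth. Under ETH, they also do not give an approximation scheme for an intersection of knapsacks.

Three questions remain. First, our reduction needs large alphabets, so it does not decide whether weighted stable set has a PTAS on every separable class, or whether $P^t$ converges for that problem. Second, the rows (5) have exponentially large coefficients, and we do not know whether Theorem 2 holds with polynomially bounded ones. Third, our separator exponent is close to $1$. Dvořák's conjecture could still hold for classes with separators of size $O(\sqrt n)$.

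## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.
2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. J. ACM 41 (1994).
3. H. Crowder, E. L. Johnson, M. Padberg. Solving large-scale zero-one linear programming problems. Oper. Res. 31 (1983).
4. M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour, D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. J. Combin. Theory Ser. B 91 (2004).
5. I. Dinur. The PCP theorem by gap amplification. J. ACM 54 (2007).
6. Z. Dvořák. Sublinear separators, fragility and subexponential expansion. European J. Combin. 52 (2016).
7. Z. Dvořák. On classes of graphs with strongly sublinear separators. European J. Combin. 71 (2018).
8. Z. Dvořák, S. Norin. Strongly sublinear separators and polynomial expansion. SIAM J. Discrete Math. 30 (2016).
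9. F. Eisenbrand, S. Fiorini, L. Rohwedder, J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222.
10. L. Esperet, J.-F. Raymond. Polynomial expansion and sublinear separators. European J. Combin. 69 (2018).
11. M. X. Goemans, Y. Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932.
12. S. Har-Peled, K. Quanrud. Approximation algorithms for polynomial-expansion and low-density graphs. SIAM J. Comput. 46 (2017).
13. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001).
14. A. Jozefiak, F. B. Shepherd, N. Weninger. A knapsack intersection hierarchy applied to all-or-nothing flow in trees. arXiv:2201.02914.
15. A. R. Karlin, C. Mathieu, C. T. Nguyen. Integrality gaps of linear and semi-definite programming relaxations for knapsack. IPCO 2011.
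16. A. Kulik, H. Shachnai. There is no EPTAS for two-dimensional knapsack. Inform. Process. Lett. 110 (2010).
17. R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. SIAM J. Comput. 9 (1980).
18. D. Marx. On the optimality of planar and geometric approximation schemes. FOCS 2007.
19. M. Mastrolilli. High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy and Chvátal–Gomory cuts. arXiv:1709.07966.
20. S. Plotkin, S. Rao, W. D. Smith. Shallow excluded minors and improved graph decompositions. SODA 1994.
21. D. Pritchard. An LP with integrality gap 1+ε for multidimensional knapsack. arXiv preprint, 2010.
22. M. Romero, M. Wrochna, S. Živný. Pliability and approximating Max-CSPs. J. ACM 70 (2023).
23. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS 2008.
24. M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC 2009.
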